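# Computational Compression by Diffusion in Narrow Layers of Deterministic Networks, under the LWE Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) account of deep learning holds that the random part of a network's weights acts as channel noise, so that the layers compress their input. The standard objection is that a trained network is deterministic, and a precise enough layer loses no information about discrete inputs. We show that the mechanism survives this objection when information must be extracted in polynomial time.

We study leaky ReLU networks of fixed depth, and ReLU networks with enough active units. The inputs are integer vectors in dimension $d$, all scales are polynomial in $d$, and each weight matrix is an arbitrary matrix plus Gaussian diffusion. We assume that Learning With Errors (LWE) is hard. Take a layer of $m$ neurons that is the narrowest so far, and an attribute of the input that leaves enough entropy: a large multiple of $m\log d$, plus one bit per earlier neuron. We prove that no efficient observer, given the attribute and all the weights, can distinguish this layer from a copy with small fresh noise. This holds at every polynomial precision, even when the layer is injective.

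It follows that the Gaussian bound of Shwartz-Ziv, Painsky and Tishby, with an explicit correction, limits what can be decoded about the attribute. For uniform binary inputs, short attributes and well-conditioned earlier layers, the correction is arbitrarily small per neuron. In a linear regression model, plain SGD yields an injective layer whose decodable information reaches the IB bound. The Gaussian bound does not extend to the entire input.

## 1. Introduction

The IB principle of Tishby et al. (1999) asks for a representation that keeps little information about an input $X$ and much about a label $Y$. Shwartz-Ziv and Tishby (2017) proposed that stochastic gradient descent (SGD) finds such representations without being asked to.

Chapter 3 of Shwartz-Ziv's thesis (2022), written with Painsky and Tishby, supplies a mechanism. Late in training, the weights of a layer are a learned matrix $W^*$ plus a Gaussian displacement $\delta W$ accumulated by diffusion. Treating the displacement as channel noise bounds the information in the layer by

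$$\tfrac12\sum_i\log\left(1+A_{ii}/\lambda_i\right).$$

Here $\lambda_i$ are the eigenvalues of $\delta W\delta W^\top$, and $A$ is $W^*W^{*\top}$ in the corresponding basis. As diffusion proceeds, the $\lambda_i$ grow and the bound falls.

The difficulty is that $\delta W$ is drawn once and is known to anyone who has the network. A deterministic network typically keeps all the information in a discrete input. The measured compression has therefore been attributed to the binning or noise used to measure it (Saxe et al., 2018; Goldfeld et al., 2019; Amjad and Geiger, 2020). Chapter 4 of the thesis avoids the difficulty by studying ensembles instead of single networks.

Three questions remain: (a) does a fixed, known displacement act as noise in any exact sense? (b) does the Gaussian bound constrain a single deterministic network? (c) can SGD bring an injective layer to the IB bound? We answer them for observers who know all the weights but run in polynomial time.

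### Contributions of this work

The results concern the network model of Section 2. All limits on efficient observers assume LWE.

- **A narrow deterministic layer is indistinguishable from a noisy one** (Theorem 2). The input distribution and the observer's side information are arbitrary, subject to an entropy condition. The layer may sit at any fixed depth.
- **The Gaussian bound holds for every efficient decoder** of such side information, up to a term that measures how well the data are spread (Theorem 4).
- **A single network reveals little more than the ensemble** (Theorem 5). For uniform binary inputs, short attributes and well-conditioned earlier layers, the excess is an arbitrarily small amount per neuron.
- **Plain SGD reaches the IB bound in a linear model** (Theorem 7), with compression measured on short attributes. The learning rate sets the trade-off parameter.

In the same regime, Shannon information need not be compressed at all (Proposition 1). We also show that the attribute cannot be the entire input (Proposition 6).

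## 2. Preliminaries and Notations

Logarithms are natural, $h$ is differential entropy, and $Z$ is an independent standard Gaussian vector. We let $d\to\infty$ with a depth $k\ge1$, an exponent $a\ge2$ and a slope $\alpha\in[0,1]$ fixed. A quantity is *negligible* if it is $d^{-\omega(1)}$. An event has *overwhelming probability* if its complement is negligible.

### The network

The input satisfies $X\in\mathbb Z^d$ and $\|X\|\le d^a$. The layers are $T_0=X$ and $T_l=\sigma(W_lT_{l-1})\in\mathbb R^{d_l}$, where $\sigma(u)=\max(u,\alpha u)$. The weights are

$$W_l=W_l^*+C_l^{1/2}G_l, \tag{1}$$

where the $G_l$ are independent matrices of independent standard Gaussians. Brownian diffusion for a time $\tau$ corresponds to $C_l\propto\tau$. The model also holds exactly after a step of Langevin training, conditionally on everything except that step's injected noise.

We study layer $k$. Write $m=d_k$ for its width and $N=d_1+\dots+d_{k-1}$ for the number of earlier neurons. Throughout, for $1\le l\le k$,

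$$\|W_l^*\|\le d^a,\qquad d^{-a}I\preceq C_l\preceq d^aI,\qquad d^{1/a}\le m\le d_l\le d^a .$$

If $\alpha=0$, we also assume that with overwhelming probability each of the layers $1,\dots,k-1$ has at least $m$ positive units.

Let $W=(W_1,\dots,W_k)$, and let $\Phi=T_{k-1}$ be the input of layer $k$. The observer sees

$$T=[W_k\Phi]_b,$$

where $[\cdot]_b$ rounds each coordinate to the nearest multiple of $d^{-b}$. The precision $b\ge1$ is any constant. Since $T$ is the pre-activation, our upper bounds pass to any activation and any later layers computed efficiently from it.

### Attributes and decoders

An *attribute* is a random variable $V$ such that $(V,X)$ is independent of the $G_l$. It takes values in $\{1,\dots,|\mathcal V|\}$, with $\log|\mathcal V|\le d^a$. Examples are a label, a block of pixels, or quantized features. Let $X'$ be a second, conditionally independent draw from the law of $X$ given $V$, and put

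$$H_2(X|V)=-\log\Pr[X=X'].$$

*Efficient* means computed by circuits whose size is at most an arbitrary fixed polynomial in $d$. The circuits may depend on the data distribution and on $W_l^*,C_l$. Our error terms are uniform over circuits of that size. As usual in reductions involving Gaussians, we describe algorithms over the reals; running them to polynomially many bits changes the probabilities negligibly.

A *decoder* is an efficient function $q(v|t,w)\ge0$ with $\sum_vq(v|t,w)\le1$ for all $t,w$. The information it decodes is

$$\mathcal I_q(V;T)=H(V)+\mathbb E\log q(V|T,W).$$

This is the variational bound of Barber and Agakov (2003). It is at most $I(V;T|W)$, with equality for the true posterior.

### The hardness assumption

**Assumption (LWE).** For every constant $u>0$ there is a polynomially bounded modulus $Q=Q(n)$ with the following property. Let $s$ be uniform in $\mathbb Z_Q^n$. Consider samples $(y,\ \langle y,s\rangle/Q+e \bmod 1)$, with $y$ uniform in $\mathbb Z_Q^n$ and $e\sim\mathcal N(0,n^{-2u})$. Polynomial-size circuits have negligible advantage in distinguishing polynomially many such samples from uniform ones.

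By Regev (2009), this holds if polynomial-size quantum circuits cannot approximate the length of the shortest lattice vector within polynomial factors in the worst case.

## 3. Shannon Information in Deterministic Layers

We first make the objection precise.

**Proposition 1.** *Suppose that $\alpha>0$ or $k=1$, and that $X$ takes at most $d^{Lm}$ values for a constant $L$. If $b$ is large enough, then $x\mapsto T$ is injective with overwhelming probability. Hence $I(V;T|W)=I(V;X)-o(1)$ for every attribute.*

*Proof.* Let $t=d^{-a/2-2L-1}$. For fixed $v\ne0$, the vector $W_lv$ is Gaussian with covariance at least $d^{-a}\|v\|^2I$. Therefore

$$\Pr\big[\|W_lv\|\le t\|v\|\big]\le(td^{a/2})^m=d^{-(2L+1)m}.$$

Apply this to the difference between the representations of two inputs, conditionally on the earlier weights. Take a union bound over pairs and layers. The activation multiplies distances by at least $\alpha$. So, except with probability $kd^{-m}$, distinct inputs have pre-activations at distance at least $\alpha^{k-1}t^k$. Rounding separates them once $\sqrt m\,d^{-b}$ is smaller than this. ∎

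## 4. Representation Compression by Diffusion

### The compression mechanism

We call the layer *narrow for $V$* if

$$H_2(X|V)\ \ge\ N\log2+Km\log d, \tag{2}$$

where $K$ is a constant specified below. Define the noisy layer

$$\tilde T=\big[W_k\Phi+d^{-r}C_k^{1/2}Z\big]_b .$$

**Theorem 2 (A deterministic layer looks noisy).** *Assume LWE and fix $c>0$. Let $K$ and $r$ be sufficiently large constants, depending only on $a,k,\alpha,c$. For every precision $b$, if (2) holds and $d$ is large, no efficient test distinguishes $(W,V,T)$ from $(W,V,\tilde T)$ with advantage greater than $d^{-c}$.*

The proof is given in Appendices A and B. It has three parts.

1. A small part of the diffusion is set aside, and the rest determines which units are active. Given this pattern, layer $k$ is a Gaussian linear function of $X$.
2. Under LWE, this function cannot be told apart from one that reveals only $O(m\log d)$ nats.
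3. The entropy left in $X$ then randomizes the low-order digits of each neuron in turn.

Neither $K$ nor $r$ depends on $b$, so Theorem 2 and Proposition 1 can apply to the same network. For uniform binary inputs and short attributes, we may take $N\le d/2$ and $m$ a small multiple of $d/\log d$. If each input coordinate carries order $\log d$ bits, the earlier widths may be any constant multiple of $d$, and $m$ may be a small multiple of $d$.

**Corollary 3.** *Under the hypotheses of Theorem 2 with $c=a+1$, every decoder satisfies*

$$\mathcal I_q(V;T)\le I(V;\tilde T|W)+o(1).$$

*Proof.* Put $q'=(1-1/d)q+1/(d|\mathcal V|)$ and $L=\log(d|\mathcal V|)\le2d^a$. Then $\log q\le\log q'+o(1)$ and $0\le-\log q'\le L$. Apply Theorem 2 to the test that accepts with probability $-\log q'/L$. It shows that replacing $T$ by $\tilde T$ changes $\mathbb E\log q'$ by at most $Ld^{-c}=o(1)$. Finally, $\mathbb E\log q'(V|\tilde T,W)\le-H(V|\tilde T,W)$, and $V$ is independent of $W$. ∎

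### The Gaussian bound

The noise in $\tilde T$ is tiny. Once it is present, however, the whole displacement $C_k^{1/2}G_k\Phi$ acts as noise. Write $W_{<k}$ for the earlier weights, and set

$$\Sigma=\operatorname{Cov}(\Phi\,|\,W_{<k}),\qquad \mathcal G=\tfrac12\,\mathbb E\log\det\Big(I+\frac{C_k^{-1}W_k^*\Sigma W_k^{*\top}}{\operatorname{tr}\Sigma}\Big),$$

reading the fraction as $0$ if $\Sigma=0$. When $\Sigma\propto I$, Hadamard's inequality gives $\mathcal G\le\frac12\sum_i\log(1+A_{ii}/\lambda_i)$, with $\delta W\delta W^\top$ replaced by its expectation. Let $\Phi'$ be the value of $\Phi$ on the input $X'$.

**Theorem 4 (Gaussian bound).** *Assume LWE, and let $K$ be a sufficiently large constant, independent of $b$. Suppose that (2) holds and that*

$$\Pr\big[\|\Phi-\Phi'\|<D\big]\le d^{-Km}$$

*for some $D\in[d^{-a},d^a]$. Then every decoder satisfies*

$$\mathcal I_q(V;T)\ \le\ \mathcal G+\frac m2\log\frac{e\,\mathbb E\operatorname{tr}\Sigma}{D^2}+o(1).$$

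The proof is in Appendix C. The second term compares the total spread of $\Phi$ with the spread that remains given $V$. It depends neither on the weights of layer $k$ nor on the precision. The first term decreases as layer $k$ diffuses, as the thesis predicts.

### A single network and its ensemble

Let $\bar\Phi=\mathbb E[\Phi|W_{<k}]$. If $G_k$ is redrawn for each input and the offset $C_k^{1/2}G_k\bar\Phi$ is removed, the layer becomes the channel

$$S=W_k^*\Phi+\|\Phi-\bar\Phi\|\,C_k^{1/2}Z.$$

**Theorem 5 (Ensemble bound).** *Assume LWE. For every $\epsilon>0$ and $\kappa\ge1$ there is $\rho>0$, independent of $b$, with the following property. Let $X$ be uniform on $\{\pm1\}^d$, let $N\le d/2$, and let*

$$\log|\mathcal V|+m\log d\le\rho d. \tag{3}$$

*Suppose that with overwhelming probability*

$$d^{-a}\le d\prod_{l<k}\|W_l\|^2\le\kappa^2\operatorname{tr}\Sigma. \tag{4}$$

*Then, for large $d$, every decoder satisfies*

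$$\mathcal I_q(V;T)\ \le\ \min\big\{I(V;S\,|\,W_{<k}),\ \mathcal G\big\}+\epsilon m.$$

The proof is in Appendix C. Condition (4) says that the earlier layers stretch typical distances by a constant fraction of the product of their norms. For $k=1$ it holds with $\kappa=1$. In that case $(V,W_1X)$ has exactly the law of $(V,S)$, so any decoder for the rounded channel performs equally well on the layer.

As an example, take $k=1$, $C_1=\tau I$ and $m=\lfloor\rho d/(2\log d)\rfloor$. Let $V$ be the first $\lfloor\rho d/2\rfloor$ input bits. At high precision the layer determines $V$, which has order $m\log d$ nats. An efficient decoder obtains at most

$$\tfrac12\log\det\Big(I+\frac{W_1^*W_1^{*\top}}{\tau d}\Big)+\epsilon m,$$

which is below $2\epsilon m$ once $\tau d\ge\|W_1^*\|^2/\epsilon$.

### The entire input

Condition (2) excludes $V=X$. The decodable information about $X$ is still bounded independently of the precision, but it does not obey the Gaussian bound.

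**Proposition 6.** *Let $k=1$.*

1. *Under LWE, every decoder satisfies $\mathcal I_q(X;T)\le Km\log d$ for large $d$, where $K$ depends only on $a$.*
2. *If $X$ is uniform on $\{\pm1\}^d$, $m<d$, $W_1^*=0$ and $C_1=I$, then $\mathcal G=0$, yet some decoder has $\mathcal I_q(X;T)\ge\frac m2\log(d/m)-O(m)$.*

The proof is in Appendix D.

## 5. SGD and the Information Bottleneck Limit

We now give a case in which plain SGD produces (1) exactly. Let $X$ be uniform on $\{\pm1\}^d$ and let $Y=AX+\xi$. Here $\xi\sim\mathcal N(0,I_m)$, and $A$ has independent $\mathcal N(0,s/d)$ entries for a constant $s>0$. A linear layer is trained on fresh examples by

$$W\leftarrow W-\frac\nu d\,(WX-Y)X^\top,$$

where $\nu\in(0,2)$ is constant. Information quantities in this section are conditioned on $A$ and averaged over it. Define

$$R=\tfrac12\log\Big(1+\frac{s(2-\nu)}{\nu}\Big),\qquad F(R)=\tfrac12\log\frac{1+s}{1+se^{-2R}}.$$

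The function $F$ is the scalar Gaussian IB curve (Chechik et al., 2005).

**Theorem 7.** *Given $A$, the weights converge in law to $W=A+\sqrt\tau\,G$, where $\tau=\nu/((2-\nu)d)$. Let $T=[WX]_b$ for these stationary weights. For every $\epsilon>0$ there is $\rho>0$, independent of $b$, such that the following hold when $m\log d\le\rho d$ and $d$ is large.*

1. *(Compression.) Under LWE, $\mathcal I_q(V;T)\le m(R+\epsilon)$ for every decoder and every attribute satisfying (3).*
2. *(Prediction.) A linear Gaussian decoder achieves $h(Y|A)+\mathbb E\log q(Y|T)\ge m(F(R)-\epsilon)$.*
3. *(Optimality.) Every stochastic representation $U$ of $X$ with $I(X;U|A)\le mR$ has $I(U;Y|A)\le m(F(R)+\epsilon)$.*

The proof is in Appendix E. Up to a small error per neuron, the layer predicts as well as the best representation of rate $mR$, and discloses at most $mR$ nats about any short attribute. The trade-off parameter at this point of the curve is

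$$\beta=\frac1{F'(R)}=\frac2\nu+\frac1s .$$

If $m$ is of order $d/\log d$ and $b$ is large, the same layer is injective by Proposition 1.

## 6. Relation to Other Works

**Information in deterministic networks.** Goldfeld et al. (2019) replace a deterministic network by a noisy one and support the substitution experimentally. Theorem 2 proves a form of it for a narrow layer, at a much smaller noise level.

**Computational notions of information.** Computational entropy is classical in cryptography (Håstad et al., 1999). Xu et al. (2020) measure information through restricted decoders, Dubois et al. (2020) build an IB on that notion, and Finzi et al. (2026) study time-bounded observers. Cryptographic primitives are known to separate such notions from Shannon information. Here the separation occurs in an ordinary layer, and the decodable information is bounded by that of an explicit channel.

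**Random projections.** Diaconis and Freedman (1984) and Reeves (2017) show that most projections of well-spread data are nearly Gaussian. Lemma C.1 is a result of this kind. Its entropy estimate needs a noise floor, and Proposition 1 shows that the resulting bounds fail for Shannon information without one. Theorem 2 supplies that floor.

**Lattice cryptography.** Lemma A.1 combines two known devices. One is the replacement of a function by an indistinguishable lossy one (Peikert and Waters, 2008; Goldwasser et al., 2010; Micciancio and Peikert, 2013). The other is the conversion of uniform variables to Gaussians by sampling from cosets, used by Gupte et al. (2022) to study continuous LWE (Bruna et al., 2021). The second-moment step in Lemma A.2 follows the idea of the leftover hash lemma.

The closest hardness results are the following. Bogdanov et al. (2025) show that near-collisions of a Gaussian layer are hard to find, and Bogdanov et al. (2026) use this to plant backdoors in deep networks. Gupte et al. (2024) prove hardness of sparse regression for ill-conditioned designs, and for isotropic designs when the solution is not unique. These results do not provide a noisy simulation of a layer or bound its decodable information.

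**Necessity of the hypotheses.** Sparse inputs can be recovered efficiently from a Gaussian layer once $m$ is a constant multiple of their entropy (Candès and Tao, 2006). So for $k=1$, condition (2) is tight up to a factor of order $\log d$. At exponentially fine precision, lattice reduction inverts a Gaussian layer (Zadik and Gamarnik, 2018), so some limit on precision is also needed.

## 7. Discussion and Conclusions

Under LWE, compression by diffusion and the objection to it can both be true of one network. A narrow layer can determine its input while every efficient decoder of a short attribute obeys the Gaussian bound. The information of an ensemble then limits what can be read from a single trained network.

The results have clear limits. They are asymptotic, with large constants, and do not explain experiments on twelve-bit inputs. We derive model (1) from plain SGD only for a linear layer. The layers before the one observed must be piecewise linear, and each of their neurons costs one bit in (2). We do not claim that compression causes generalization. Removing the one-bit cost would extend the theory to very wide hidden layers, and is the most useful next step.

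## Appendix A – A single linear layer

Both lemmas assume LWE, and hold with $a$ replaced by any larger constant. Let $\mathcal X=\{x\in\mathbb Z^d:\|x\|\le d^a\}$.

**Lemma A.1.** *Fix $b'>0$. Let $W$ be an $m\times d$ matrix of independent Gaussians, with means at most $d^a$ in modulus and variances in $[\frac12,1]$. There are random matrices $W^\circ,E$ such that:*

1. *efficient tests have negligible advantage in distinguishing $W^\circ+E$ from $W$;*
2. *with overwhelming probability, $\|E\|\le d^{-b'}$ and $x\mapsto W^\circ x$ takes at most $d^{(2a+1)m}$ values on $\mathcal X$.*

*Proof.* Put $n=\lceil d^{1/(2a)}\rceil$ and $\omega=1/\log d$. Let $E_0$ be an $m\times d$ matrix of independent $\mathcal N(0,n^{-2u})$ entries. Choose the constant $u$ so that $\|E_0\|\le d^{-b'}$ with overwhelming probability, and let $Q$ be the corresponding modulus. For uniform $B_1\in\mathbb Z_Q^{m\times n}$ and $B_2\in\mathbb Z_Q^{n\times d}$, set

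$$\Theta=B_1B_2/Q+E_0 \bmod 1.$$

The columns of $\Theta$ consist of LWE samples with independent secrets. Replacing them one at a time shows that $\Theta$ is indistinguishable from a uniform matrix.

Let $\phi_{ij}$ be the density of $W_{ij}$. Independently for each entry, draw $W'_{ij}$ from the coset $\omega(\mathbb Z+\Theta_{ij})$ with probabilities proportional to $\phi_{ij}$. This is efficient up to negligible error, since only $O(\log^2d)$ points need be considered.

If $\Theta_{ij}$ were uniform, $W'_{ij}$ would have density $\phi_{ij}(w)/\vartheta(w)$, where $\vartheta(w)=\omega\sum_{z\in\mathbb Z}\phi_{ij}(w+\omega z)$. Poisson summation gives

$$|\vartheta(w)-1|\le2\sum_{z\ge1}e^{-\pi^2z^2\log^2d},$$

which is negligible. Hence $W'$ is indistinguishable from $W$.

Set $E=\omega E_0$ and $W^\circ=W'-E$. Then $W^\circ/\omega\equiv B_1B_2/Q\pmod1$. For integer $x$, the coset of $W^\circ x$ modulo $\omega\mathbb Z^m$ depends only on $B_2x\bmod Q$. There are thus at most $Q^n=e^{o(m)}$ such cosets.

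With overwhelming probability all entries of $W$ are at most $2d^a$ in modulus. This is efficiently testable, so it also holds for $W'$. Then $\|W^\circ x\|_\infty\le3d^{2a+1/2}$ on $\mathcal X$. The number of values is at most $Q^n(6d^{2a+1/2}\log d+1)^m\le d^{(2a+1)m}$. ∎

We will twice use the following fact. If $X\sim\pi$, and $\pi'$ is its law given a function of $X$ with at most $M$ values, then Cauchy–Schwarz gives

$$\mathbb E\|\pi'\|_2=\sum_{\text{fibres }J}\Big(\sum_{x\in J}\pi(x)^2\Big)^{1/2}\le\sqrt M\,\|\pi\|_2. \tag{5}$$

**Lemma A.2.** *Fix $b'\ge1$ and put $\gamma=d^{-b'}$. Let $W=W^*+G$ be $m\times d$, with $|W^*_{ij}|\le d^a$. Let $X\sim\pi$ on $\mathcal X$ be independent of $G$, and let $\zeta\in\mathbb R^m$ have $\|\zeta\|_1\le1$. For large $d$, an efficient test distinguishes $(W,WX+\gamma Z)$ from $(W,WX+\gamma Z+\zeta)$ with advantage at most*

$$d^a\|\zeta\|_1+d^{(a+1)m}\|\pi\|_2+d^{-b'}.$$

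*This is uniform in $W^*$, $\pi$ and $\zeta$.*

*Proof.* Add the coordinates of $\zeta$ one at a time. A test can add a fixed vector itself, so it suffices to treat a shift $te_i$ and then sum over $i$.

Write $W=W_0+e_ig^\top$. Here $g\sim\mathcal N(0,I_d/2)$ is independent of $W_0$, and row $i$ of $W_0$ has variance $\frac12$. In both experiments, replace $W_0$ by the matrix $W^\circ+E$ of Lemma A.1. For each fixed value of $X$, the experiments are efficient randomized functions of $W_0$, so this has negligible cost.

Next delete the term $EX$ from the observed vector. Because of the noise $\gamma Z$, this costs at most $\|EX\|/\gamma$ in total variation. We choose the exponent in Lemma A.1 to make this $o(d^{-b'}/m)$.

Now reveal $W^\circ$, $E$, $W^\circ X$, $g$ and all $Z_j$ with $j\ne i$. The only remaining observation is $\langle g,X\rangle+\gamma Z_i$, with or without the shift $t$. Let $\pi'$ be the conditional law of $X$. It is independent of $g$. On the event in Lemma A.1(2), inequality (5) gives

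$$\mathbb E\|\pi'\|_2\le d^{(a+1/2)m}\|\pi\|_2.$$

Let $p_g$ be the density of $\langle g,X\rangle+\gamma Z_i$ under $\pi'$, and let $\varphi_w$ be the $\mathcal N(0,w)$ density. Expanding the square and averaging over $g$ gives

$$\mathbb E_g\|p_g-p_g(\cdot-t)\|_2^2=2\,\mathbb E_{x,x'\sim\pi'}\big[\varphi_w(0)-\varphi_w(t)\big],\qquad w=\tfrac12\|x-x'\|^2+2\gamma^2 .$$

If $x\neq x'$, then $w\ge\frac12$ and the bracket is at most $t^2$. If $x=x'$, it is at most $1/(2\gamma)$. So the right side is at most $2t^2+\|\pi'\|_2^2/\gamma$.

On average over $g$, both densities have negligible mass outside $[-d^a\log d,\,d^a\log d]$. Cauchy–Schwarz on this interval bounds the expected total variation by

$$d^a\big(|t|+\gamma^{-1/2}\|\pi'\|_2\big)$$

plus a negligible term. Average over $\pi'$ and sum over $i$. The lemma follows, since $md^a\gamma^{-1/2}\le d^{m/2}$ for large $d$. ∎

## Appendix B – Proof of Theorem 2

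Call an event *likely* if it has probability $1-O(d^{-c-1})$. In Steps 1–4, exponents written $O(1)$ depend only on $a,k,\alpha,c$. A unit is *active* if $\sigma$ has nonzero slope there. With overwhelming probability, $\|W_l\|\le4d^a$ for all $l$, and each earlier layer has at least $m$ active units.

**Step 1: pre-activations are not too small.** By (2), $\Pr[X=0]^2\le\Pr[X=X']$ is negligible. So $\|T_0\|\ge1$ is likely.

Suppose that $\|T_{l-1}\|\ge t$. Given $T_{l-1}$, each coordinate of $W_lT_{l-1}$ is Gaussian with standard deviation at least $td^{-a/2}$. By a union bound, it is likely that all of them exceed $td^{-2a-c-1}$ in modulus. For $l<k$ some unit is active, so $\|T_l\|$ is at least a constant times this amount.

By induction, it is likely that $\|\Phi\|$ and the moduli of all earlier pre-activations are at least $d^{-O(1)}$.

**Step 2: fixing the activation pattern.** For a small inverse power $\theta$ of $d$, write

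$$W_l=W_l^0+\theta G_l'.$$

Here $W_l^0$ has the form (1) with $C_l-\theta^2I$ in place of $C_l$, and the $G_l'$ are independent standard Gaussian matrices.

With overwhelming probability, the pre-activations of the networks $W$ and $W^0$ differ by at most $\theta d^{O(1)}$. By Step 1, we can choose $\theta=d^{-O(1)}$ so that it is likely that their signs agree in layers $1,\dots,k-1$.

Let $P$ be this sign pattern in the network $W^0$, and let $D_l$ be the diagonal matrices of slopes that it specifies. Put

$$M=W_kD_{k-1}\cdots W_2D_1,$$

with $M=I$ if $k=1$. It is likely that $W_k\Phi=MW_1X$.

Let $\mathcal F=(V,W^0,P,G_2',\dots,G_k')$. Then $M$ is determined by $\mathcal F$, and $G_1'$ is independent of $(\mathcal F,X)$. Let $\pi_{\mathcal F}$ be the law of $X$ given $\mathcal F$. Given $W^0$, the pattern $P$ is a function of $X$ with at most $2^N$ values. So (5), Jensen's inequality and (2) give

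$$\mathbb E\|\pi_{\mathcal F}\|_2\le\big(2^N\Pr[X=X']\big)^{1/2}\le d^{-Km/2}. \tag{6}$$

**Step 3: $M$ is well conditioned.** Consider an $m\times m$ matrix with independent Gaussian entries of variance $\theta^2$ and arbitrary means. Each row is within distance $t$ of the span of the others with probability at most $t/\theta$. The least singular value is at least $m^{-1/2}$ times the least of these distances. So it is below $t$ with probability at most $m^{3/2}t/\theta$.

Condition on $(W^0,P)$. It is likely that $P$ has at least $m$ active units in each layer. Define $M_k=I_m$ and $M_{l-1}=M_lW_lD_{l-1}$, so that $M_1=M$. Factor $M_l=B_lO_l$, where $B_l$ is square and $O_l$ has $m$ orthonormal rows.

The matrix $O_l$ is independent of $G_l'$. Hence, given $O_l$, the matrix $O_lW_l$ has independent Gaussian entries of variance $\theta^2$. Apply the preceding estimate to $m$ of its columns that belong to active units. Restoring the other columns cannot reduce the $m$-th singular value. So it is likely that this singular value falls by at most a factor $d^{O(1)}$ from $M_l$ to $M_{l-1}$.

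The depth is fixed. It is therefore likely that $M=BO$, where $O$ has orthonormal rows and $\|B\|,\|B^{-1}\|\le d^{O(1)}$.

**Step 4: reduction to a linear layer.** Fix a value of $\mathcal F$ for which these bounds hold and $\|W_1^0\|\le4d^a$. Set

$$\bar W=OW_1/\theta=OW_1^0/\theta+OG_1'.$$

This is a matrix with entries at most $d^{a'}$, for some $a'=O(1)$ with $a'\ge a$, plus a standard Gaussian matrix independent of $X$. Also $MW_1X=\theta B\bar WX$.

Given $\mathcal F$ and $\bar W$, one can efficiently sample all of $W$ from its conditional law, by drawing $(I-O^\top O)G_1'$ afresh. A test for the network thus gives a test for $\bar W$, with $\mathcal F$ built into the circuit.

Let $\xi=d^{-r}C_k^{1/2}Z$ and $\zeta=(\theta B)^{-1}\xi$. With overwhelming probability, $\|\zeta\|_1\le d^{O(1)-r}$. Apply Lemma A.2 conditionally on $(\mathcal F,\xi)$, with auxiliary noise $\gamma Z'$ where $\gamma=d^{-b'}$, and average using (6). The triples

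$$(W,V,\ MW_1X+\theta\gamma BZ')\quad\text{and}\quad(W,V,\ MW_1X+\theta\gamma BZ'+\xi)$$

are distinguished with advantage at most

$$d^{O(1)-r}+d^{(a'+1-K/2)m}+d^{-b'}+O(d^{-c-1}).$$

This is $O(d^{-c-1})$ if $r$ is large, $K\ge2a'+4$ and $b'\ge c+1$. The requirements on $r$ and $K$ involve neither $b$ nor $b'$.

**Step 5: rounding.** A variable with a unimodal density $p$ lies within $t$ of a grid of mesh $d^{-b}$ with probability at most $2t(d^b+\max p)$. Given $\Phi$, the coordinates of $W_k\Phi$ and $W_k\Phi+\xi$ are Gaussian with standard deviation at least $d^{-a/2}\|\Phi\|$.

By Step 1, it is likely that all these coordinates are at distance at least $d^{-b-O(1)}$ from the rounding boundaries. Choose $b'$ so large that $\|\theta\gamma BZ'\|$ is smaller than this with overwhelming probability. Together with Step 2, it is then likely that rounding the two triples of Step 4 gives exactly $(W,V,T)$ and $(W,V,\tilde T)$.

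The total advantage is $O(d^{-c-1})$, which is at most $d^{-c}$ for large $d$. ∎

## Appendix C – Proofs of Theorems 4 and 5

Take $r$ and $K$ as in Corollary 3, enlarged so that $r\ge2a$ and $K\ge a+r+1$. Put $\Delta=d^{-r}$, $G=G_k$ and $A_0=C_k^{-1/2}W_k^*$. Define

$$U=(A_0+G)\Phi+\Delta Z.$$

Since $\tilde T$ is a function of $U$, it suffices under (2) to bound $I(V;U|W)$.

### Proof of Theorem 4

Given $W$, the covariance of $U$ is $(A_0+G)\Sigma(A_0+G)^\top+\Delta^2I$. Its average over $G$ is $A_0\Sigma A_0^\top+(\operatorname{tr}\Sigma+\Delta^2)I$. The Gaussian maximum-entropy bound and Jensen's inequality give

$$h(U|W)\le\mathcal G+\frac m2\log\big(2\pi e(\mathbb E\operatorname{tr}\Sigma+\Delta^2)\big).$$

Let $p$ be the density of $U$ given $(V,W)$. Jensen's inequality gives $h(U|V,W)\ge-\log\mathbb E\int p^2$. Now $\int p^2$ is the density at zero of the difference of two conditionally independent copies of $U$. Averaging over $G$ first,

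$$\mathbb E\int p^2\le\mathbb E\big(2\pi(\|\Phi-\Phi'\|^2+2\Delta^2)\big)^{-m/2}\le(2\pi D^2)^{-m/2}\big(1+d^{-Km}(D/\Delta)^m\big).$$

The last factor is $1+o(1)$. Moreover, $2\,\mathbb E\operatorname{tr}\Sigma\ge\mathbb E\|\Phi-\Phi'\|^2\ge D^2/2$, so $m\Delta^2/\mathbb E\operatorname{tr}\Sigma=o(1)$. Subtracting the two entropy bounds proves the theorem. ∎

### An entropy estimate

**Lemma C.1.** *For all $\epsilon,\kappa,u>0$ there is $\rho>0$ such that the following holds for large $d$. Let $X$ be uniform on $\{\pm1\}^d$. Let $f$ be a vector-valued, $(\kappa/\sqrt d)$-Lipschitz function with $\mathbb Ef(X)=0$ and $\mathbb E\|f(X)\|^2=1$. Let $V$ satisfy (3), let $\psi(X)\in\mathbb R^m$ have entries at most $1/d$ in modulus, and let $d^{-u}\le\delta\le1/d$. If $G$ is an independent standard Gaussian matrix with $m$ rows, then*

$$h\big(\psi(X)+Gf(X)+\delta Z\,\big|\,G,V\big)\ge\frac m2\log(2\pi e)-\epsilon m.$$

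*Proof.* Fix a small $\eta>0$. Call a pair $(x,x')$ *good* if the Gram matrix of $f(x),f(x')$, plus $\delta^2I$, is within $\eta$ of the identity in operator norm.

In $\{\pm1\}^n$, the points at Hamming distance more than $j$ from a set of measure at least $\frac12$ have measure at most $2e^{-j^2/n}$. Changing $j$ coordinates moves $f$ by at most $2\kappa\sqrt{j/d}$. So for independent uniform $x,x'$, each of

$$\|f(x)\|,\qquad\|f(x')\|,\qquad\|f(x)-f(x')\|$$

is within any fixed distance of its median, except with probability $e^{-\Omega(d)}$. These variables are bounded by $2\kappa$ and have mean squares $1,1,2$. Their medians therefore tend to $1,1,\sqrt2$. Hence bad pairs have product measure at most $e^{-c_0d}$, for some $c_0=c_0(\eta,\kappa)>0$.

For the conditionally independent pair $(X,X')$, it follows that

$$\Pr[\text{bad}]\le\sum_v\min\Big\{\Pr[V=v],\ \frac{e^{-c_0d}}{\Pr[V=v]}\Big\}\le|\mathcal V|\,e^{-c_0d/2}. \tag{7}$$

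Let $J=\psi(X)+Gf(X)+\delta Z$, and let $p$ be its density given $(G,V)$. Put $w(t)=\exp\big(\frac12\min(\|t\|^2,m)\big)$. Jensen's inequality gives

$$h(J|G,V)\ge\mathbb E\log w(J)-\log\mathbb E\int p^2w. \tag{8}$$

Since $\|f(X)\|\to1$ in probability and $m\to\infty$, we have $\|J\|^2/m\to1$ in probability. The first term is thus $m/2-o(m)$.

For the second term, form $J'$ from $X'$, the same $G$, and fresh noise. Then $\mathbb E\,p(t)^2$ is the joint density of $(J,J')$ at $(t,t)$. Given $(X,X')$, the $m$ coordinate pairs are independent Gaussians.

For a good pair, use $w(t)\le e^{\|t\|^2/2}$. Coordinate $i$ contributes a factor of at most

$$\int\frac1{2\pi(1-\eta)}\exp\Big(\frac{t^2}2-\frac{(t-\psi_i(X))^2+(t-\psi_i(X'))^2}{2(1+\eta)}\Big)dt=\frac{e^{O(\eta)+o(1)}}{\sqrt{2\pi}}.$$

For a bad pair, use $w\le e^{m/2}$. The density of $J-J'$ at zero is at most $(4\pi\delta^2)^{-m/2}$, so the whole integral is at most $d^{um}$.

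By (3) and (7), $\Pr[\text{bad}]\,d^{um}\le(2\pi)^{-m/2}$ when $\rho$ is small. Hence

$$\mathbb E\int p^2w\le(2\pi)^{-m/2}e^{O(\eta m)+o(m)}.$$

Insert this in (8) and take $\eta$ small. ∎

### Proof of Theorem 5

We have $\Pr[X=X']\le|\mathcal V|2^{-d}$ and $N\le d/2$. So (2) holds when $\rho$ is small.

Condition on earlier weights that satisfy (4) and have norms at most $4d^a$. The other values contribute $o(1)$, since $\log|\mathcal V|\le d$. Put

$$s_0=\sqrt{\operatorname{tr}\Sigma},\qquad f(X)=\frac{\Phi-\bar\Phi}{s_0},\qquad\mu=A_0f(X),\qquad\delta=\frac{\Delta}{s_0}.$$

By (4), $f$ is $(\kappa/\sqrt d)$-Lipschitz and $d^{-O(1)}\le\delta\le1/d$. Given $G$, the vector $U$ is equivalent to

$$J=\mu+Gf(X)+\delta Z.$$

Let $\hat\mu$ be $\mu$ rounded to multiples of $1/d$, and let $V^+=(V,\hat\mu)$. The vector $\hat\mu$ takes $d^{O(m)}$ values. After reducing $\rho$ by a constant factor, Lemma C.1 applies to $V^+$ with $\psi=\mu-\hat\mu$. It gives

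$$h(J|G,V^+)\ge\frac m2\log(2\pi e)-\frac{\epsilon m}2. \tag{9}$$

The covariance of $J$ is $A_0\Sigma A_0^\top/\operatorname{tr}\Sigma+(1+\delta^2)I$. Hence

$$I(V;J|G)\le h(J)-h(J|G,V^+)\le\tfrac12\log\det\Big(I+\frac{A_0\Sigma A_0^\top}{\operatorname{tr}\Sigma}\Big)+\frac{\epsilon m}2+o(m).$$

Averaging over the earlier weights gives the bound by $\mathcal G$.

For the other bound, use the independence of $G$ and $V^+$:

$$I(V;J|G)\le I(V;J)+I(G;J|V)\le I(V;J)+I(G;J|V^+).$$

The maximum-entropy bound gives $h(J|V^+)\le h(J-\hat\mu)\le\frac m2\log(2\pi e)+o(m)$. With (9), this yields $I(G;J|V^+)\le\epsilon m/2+o(m)$.

Finally, $(V,J)$ has the same law as

$$\big(V,\ C_k^{-1/2}(S-W_k^*\bar\Phi)/s_0+\delta Z'\big),$$

where $Z'$ is fresh noise. So $I(V;J)\le I(V;S)$ by data processing. Averaging over the earlier weights completes the proof. ∎

## Appendix D – Proof of Proposition 6

**Part 1.** Put $\bar W=C_1^{-1/2}W_1$, whose mean has entries at most $d^{2a}$. Make three changes to the experiment.

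1. Add noise $\gamma Z$ to $\bar WX$, with $\gamma$ a sufficiently small inverse power of $d$. As in Step 5 of Appendix B, this rarely changes $T$. This includes the case $X=0$, which lies at the centre of a rounding cell.
2. Replace $\bar W$ by $W^\circ+E$, using Lemma A.1 with $2a$ in place of $a$.
3. Delete $EX$, as in Lemma A.2.

The total cost can be made at most $d^{-3}$, and $\log|\mathcal X|\le d^2$. The argument of Corollary 3 now gives

$$\mathcal I_q(X;T)\le H(W^\circ X\,|\,W^\circ)+o(1)\le(4a+1)\,m\log d+o(1).$$

**Part 2.** Let $w_j$ be column $j$ of $W_1$. Decode the bits in order. For $j\le d-m$, give $x_j$ the log-odds

$$\frac{2}{d-j}\Big\langle w_j,\ T-\sum_{i<j}w_ix_i\Big\rangle,$$

and predict the last $m$ bits uniformly.

Ignore rounding for the moment. Given $w_j$ and $X$, the vector in the second slot has law $\mathcal N(w_jX_j,(d-j)I)$. Put $\lambda=\|w_j\|^2/(d-j)$. With $Z$ a scalar standard Gaussian, bit $j$ contributes

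$$\lambda-\mathbb E\log\cosh(\lambda+\sqrt\lambda Z)\ge\frac{\lambda-\lambda^2}2,$$

because $\log\cosh u\le u^2/2$. The total is at least

$$\sum_{i=m}^{d-1}\Big(\frac m{2i}-\frac{m(m+2)}{2i^2}\Big)\ge\frac m2\log\frac dm-O(m).$$

The log-loss is 1-Lipschitz in the log-odds, so rounding costs $O(md^{-b}\log d)=o(m)$. ∎

## Appendix E – Proof of Theorem 7

**Stationary law.** Put $\eta=\nu/d$. Each row $v$ of $W-A$ is updated by

$$v\leftarrow(I-\eta xx^\top)v+\eta\,\xi_i\,x.$$

Suppose that the rows are independent and $\mathcal N(0,\tau I)$. Given $x$, the new rows are independent centred Gaussians. Since $\|x\|^2=d$, their covariance is

$$\tau I+\big(\eta^2-\tau\eta(2-\nu)\big)xx^\top=\tau I.$$

So this law is stationary. For two runs on the same examples, the expected squared distance is multiplied by $1-\eta(2-\nu)<1$ at each step. This proves convergence.

**Part 1.** With overwhelming probability $\|A\|\le d^a$. Apply Theorem 5 with $k=1$, $W_1^*=A$, $C_1=\tau I$ and $\Sigma=I$. Since $\mathbb EAA^\top=sI$, Jensen's inequality gives

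$$\mathbb E\,\mathcal G\le\frac m2\log\Big(1+\frac{s}{\tau d}\Big)=mR.$$

**Part 3.** Put $\delta=1/d$. Split the label noise into independent standard Gaussian parts $\xi_1,\xi_2$, so that

$$Y_1=AX+\sqrt s\,\delta\,\xi_1,\qquad Y=Y_1+\sqrt{1-s\delta^2}\,\xi_2 .$$

Lemma C.1, with $f(x)=x/\sqrt d$ and constant $V$, gives $h(Y_1|A)\ge\frac m2\log(2\pi es)-\epsilon m/2$. Data processing gives $h(Y_1|U,A)\ge h(Y_1|A)-mR$. The conditional entropy power inequality states that

$$e^{2h(Y|U,A)/m}\ge e^{2h(Y_1|U,A)/m}+2\pi e(1-s\delta^2).$$

Together these yield

$$h(Y|U,A)\ge\frac m2\log\big(2\pi e(1+se^{-2R})\big)-\frac{\epsilon m}2-o(m). \tag{10}$$

Subtracting (10) from $h(Y|A)\le\frac m2\log(2\pi e(1+s))$ proves Part 3.

**Part 2.** The derivation of (10), with $U$ constant and $R$ replaced by $0$, gives

$$h(Y|A)\ge\frac m2\log\big(2\pi e(1+s)\big)-\frac{\epsilon m}2-o(m).$$

Put $\lambda=1-e^{-2R}=s/(s+\tau d)$, and let $q(\cdot|t)$ be the density of $\mathcal N\big(\lambda t,(1+se^{-2R})I\big)$. Then

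$$\mathbb E\|Y-\lambda T\|^2=m\big(1+s(1-\lambda)^2+\lambda^2\tau d\big)+o(m)=m(1+se^{-2R})+o(m).$$

Hence $\mathbb E\log q(Y|T)=-\frac m2\log\big(2\pi e(1+se^{-2R})\big)+o(m)$. Adding the lower bound on $h(Y|A)$ proves Part 2. ∎
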